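# Counting feedback Nash equilibria of scalar linear quadratic games with open-loop stable dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-horizon, discrete-time, $N$-player linear quadratic games with scalar state and inputs are known to have $2^N-1$ stabilising linear feedback Nash equilibria if the plant is sufficiently unstable. This note determines how many they can have if the plant is stable. The normalised state weights are assumed to exceed $-1$ and may have either sign. For $N\ge4$ and each open-loop pole $a$ with $0<|a|\le1$, the maximum over the weights is $2^N-\binom{N}{\lfloor N/2\rfloor}-1$. For $N\geq 4$ and $a=0$ it is $2^N-2\binom{N-1}{\lfloor (N-1)/2\rfloor}-1$. The proof bounds the number of equilibria, for every $a$, in terms of the number of signed sums lying outside an interval. For non-positive weights the two numbers differ by at most one.

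## 1 Introduction

A linear quadratic regulator problem has at most one stabilising Riccati solution, whereas a linear quadratic dynamic game may have many feedback Nash equilibria (FNE), see Başar & Olsder (1998). Scalar games are the natural setting in which to study this multiplicity. In continuous time they are analysed in detail by Engwerda (2016). In discrete time, two-player games are studied by Nortmann et al. (2023) and by Salizzoni et al. (2024), who show that there are at most three FNE if the weights are positive. Nortmann et al. (2025) represent the FNE of $N$-player games as the intersections of $2^N$ auxiliary functions with a horizontal line, and deduce that a sufficiently unstable plant gives $2^N-1$ equilibria. Cavalagli et al. (2026) treat discounted games with positive weights, giving an enumeration algorithm and multiplicity conditions for symmetric games.

Nortmann et al. (2025) also point out a feature peculiar to discrete time. In a scalar differential game, a sufficiently stable plant always leads to a unique FNE. In discrete time this can fail if some state weights are negative, and they exhibit a stable plant with three equilibria. This raises the question considered here: *how many equilibria can a stable plant support?*

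It can support almost as many as a very unstable one. Under the assumption of Nortmann et al. (2025) that all normalised state weights exceed $-1$, the maximum for $N\ge4$ is $2^N-\binom{N}{\lfloor N/2\rfloor}-1$ (Theorem 3). The underlying result (Theorem 2) holds for stable and unstable plants. It bounds the number of FNE by an explicit count of signed sums, and determines it to within one if no weight is positive. The extremal problem is then settled using theorems of Katona (1964) and Keller & Klein (2022). Conditions for uniqueness and existence are also obtained, and counting FNE is shown to be #P-hard even for $a=0$.

Section 2 recalls the game and the results that are used. Section 3 relates the auxiliary functions to signed sums, and Section 4 contains the main results. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

Consider the game with dynamics and costs
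$$x(k+1)=ax(k)+\sum_{i=1}^N b_iu_i(k),\qquad J_i=\sum_{k=0}^\infty\big(q_ix(k)^2+r_iu_i(k)^2\big),\tag{1}$$
where all quantities are real scalars, $b_i\ne0$ and $r_i>0$. Player $i$ uses a strategy $u_i=k_ix$, and $\lambda=a+\sum_i b_ik_i$ denotes the closed-loop pole.

**Definition 1.** A vector $(k_1,\dots,k_N)\in\mathbb R^N$ is an FNE if $|\lambda|<1$ and no player $i$ can lower $J_i$, for any $x(0)$, by a change of $k_i$ which preserves $|\lambda|<1$. The number of FNE is denoted by $\nu$.

The following assumption, taken from Nortmann et al. (2025), is in force throughout.

**Assumption 1.** The normalised weights $\sigma_i=b_i^2q_i/r_i$ satisfy $\sigma_i>-1$, for $i=1,\dots,N$.

Let $\sigma_0=-1$ and $w_i(\xi)=\sqrt{\xi^2-\sigma_i}$, for $i=0,\dots,N$. Sums without limits run over $i=1,\dots,N$. For $t\in\{-1,1\}^N$, the auxiliary function
$$f_t(\xi)=w_0-\xi+\sum(\xi+t_iw_i)\tag{2}$$
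is considered on $I=\{\xi>0:\xi^2\ge\max_i\sigma_i\}$. The function corresponding to $t=-\mathbf 1=(-1,\dots,-1)$ is written $f_-$. As $\xi\to\infty$, $f_-$ tends to $0$ and every other $f_t$ tends to $+\infty$.

To avoid counting an equilibrium twice, call a pair $(t,\xi)$ *proper* if $\xi\in I$ and $t_i=-1$ whenever $w_i(\xi)=0$. Let $n(c)$ be the number of proper pairs with $f_t(\xi)=c$. The next statement is a form of Lemma 2 and Remark 3 of Nortmann et al. (2025). A proof is included for completeness.

**Lemma 1.** *If $a\neq0$, then $\nu=n(a)+n(-a)$. If $a=0$, then $\nu=2n(0)+1$.*

*Proof.* Let $y_i=-b_ik_i$ and $|\lambda|<1$. For $x(0)\neq0$, $J_i$ is a fixed positive multiple of $p_i=(\sigma_i+y_i^2)/(1-\lambda^2)$. Under a stabilising deviation from $y_i$ to $y_i+\delta$, the change in cost has the sign of
$$\sigma_i+(y_i+\delta)^2-p_i\big(1-(\lambda-\delta)^2\big)=2\delta(y_i-p_i\lambda)+(1+p_i)\delta^2 .$$
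Hence $y_i=p_i\lambda$ is necessary for optimality. It is also sufficient, because it gives $(1+p_i)(1-p_i\lambda^2)=1+\sigma_i>0$, which forces $1+p_i>0$.

If $\lambda=0$, these conditions mean that $y=0$ and $a=0$. If $\lambda>0$, write $\lambda=w_0(\xi)-\xi$ with $\xi=(1/\lambda-\lambda)/2>0$. The conditions become $y_i^2-2\xi y_i+\sigma_i=0$, that is, $y_i=\xi+t_iw_i$ for a unique proper pair $(t,\xi)$. The relation $a=\lambda+\sum y_i$ becomes $f_t(\xi)=a$. The case $\lambda<0$ follows by changing the signs of $a$, $y$ and $\lambda$. ∎

Let $W_m=\binom{m}{\lfloor m/2\rfloor}$. Two results from extremal combinatorics are needed.

**Theorem 1.**

i. (Katona 1964) *If any two members, distinct or not, of a family of subsets of an $m$-element set, $m\geq 2$, have at least two elements in common, then the family has at most $2^{m-1}-W_{m-1}$ members.*

ii. (Keller & Klein 2022) *If $\alpha\in\mathbb R^m$ has Euclidean norm at most $1$, then $|t\cdot\alpha|\le1$ for at least half of the vectors $t\in\{-1,1\}^m$.*

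## 3 Interpretation of FNE via signed sums

Let $\mathcal P$ be the set of players with $\sigma_i>0$, let $P=|\mathcal P|$, and let $\mathcal M$ be the set of the remaining players. Define
$$s_i=\sqrt{\max(-\sigma_i,0)}\in[0,1),\qquad S=\sum s_i,\qquad R=\Big(1+\sum_{i\in\mathcal P}\sigma_i\Big)^{1/2},$$
$$\Gamma=1+\sum\sigma_i=R^2-\sum s_i^2 .$$
With $s=(s_1,\dots,s_N)$, the quantity to be compared with $\nu$ is
$$D=\#\big\{t\in\{-1,1\}^N:\ |a-t\cdot s|>R\big\}.\tag{3}$$

If $P=0$, then $f_t$ starts from $f_t(0^+)=R+t\cdot s$. The first lemma shows that this value is a barrier for arbitrary weights.

**Lemma 2.**

i. *If $(t,\xi)$ is proper and $t\ne-\mathbf 1$, then $f_t(\xi)>R+t\cdot s$.*

ii. *Let $c\le R-S$. Then $f_-(\xi)=c$ has at most one solution in $I$, and none if $c\le0$.*

*Proof.* For $i\in\mathcal M$ one has $\xi+t_iw_i\ge t_is_i$. For $i\in\mathcal P$,
$$\xi+t_iw_i\ge\xi-w_i=\frac{\sigma_i}{\xi+w_i}\ge\frac{\sigma_i}{2\xi}.\tag{4}$$
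To show item i, choose $j$ with $t_j=1$ and let $\Sigma=\sum_{i\in\mathcal P\setminus\{j\}}\sigma_i$. Since $w_j\ge s_j$,
$$f_t(\xi)-t\cdot s\ge w_0+\frac{\Sigma}{2\xi}\ge\sqrt{1+\xi^2+\Sigma}.$$
The last expression exceeds $R$, because properness gives $\xi^2>\max(\sigma_j,0)$.

For item ii, it is first shown that, at interior points of $I$,
$$f_-'(\xi)\ge0\quad\Longrightarrow\quad f_-(\xi)>R-S.\tag{5}$$
Write $\lambda=w_0-\xi$, $y_i=\xi-w_i$ for $i\in\mathcal P$, and $g_i=w_i-\xi$ for $i\in\mathcal M$. Then
$$f_-=\lambda+\sum_{\mathcal P}y_i-\sum_{\mathcal M}g_i,\qquad f_-'=-\frac{\lambda}{w_0}-\sum_{\mathcal P}\frac{y_i}{w_i}+\sum_{\mathcal M}\frac{g_i}{w_i}.$$
For $\beta>0$ and $w=\sqrt{\xi^2+\beta^2}$, let $\kappa(\beta)=(w/\beta)(w-\beta+\xi)$. Both factors are positive and strictly decreasing in $\beta$. Moreover,
$$1-\lambda=\kappa(1)\frac{\lambda}{w_0},\qquad s_i-g_i=\kappa(s_i)\frac{g_i}{w_i}\ \text{ if } s_i>0,\qquad \kappa(1)>\xi^2 .$$
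Suppose that $f_-'(\xi)\ge0$. Then some $s_i$ is positive, and therefore
$$f_-+S>\lambda+\sum_{\mathcal P}y_i+\kappa(1)\sum_{\mathcal M}\frac{g_i}{w_i}\ \ge\ 1+\sum_{\mathcal P}y_i\Big(1+\frac{\kappa(1)}{w_i}\Big)\ \ge\ 1+\sum_{\mathcal P}\frac{\sigma_i}{2}\ \ge\ R.$$
The third inequality uses (4) and $w_i\le\xi$ for $i\in\mathcal P$. This proves (5).

Now let $f_-(\xi_1)=c\le R-S$. Then $f_-'<0$ immediately to the right of $\xi_1$. This follows from (5) if $\xi_1$ is an interior point, and from $f_-'(\xi_1^+)=-\infty$ if it is the endpoint of $I$. A first zero of $f_-'$ beyond $\xi_1$ would contradict (5). Hence $f_-$ decreases strictly on $[\xi_1,\infty)$ to its limit $0$, which gives both claims. ∎

If some weights are positive, a single function $f_t$ may meet a level above its barrier several times. These intersections are counted in groups, by the argument principle in the sector
$$\Omega=\{\xi\in\mathbb C\setminus\{0\}:|\arg\xi|<\pi/4\}.$$
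On the closed upper half of $\Omega$, take every $w_i$ in the closed first quadrant. Each $f_t$ is then continuous there. Along the upper edge, define
$$\phi_t(\rho)=\operatorname{Re}f_t(\xi)+\operatorname{Im}f_t(\xi),\qquad \xi=(1+\mathrm i)\rho,\quad\rho>0 .$$

**Lemma 3.**

i. *If $t\ne-\mathbf 1$, then $\phi_t$ is increasing.*

ii. *For no $c\in\mathbb R$ does $\phi_--c$ take the signs $+,-,+$ at three successive points.*

iii. *If $\phi_-(\rho)=c>0$ and $\operatorname{Im}f_-((1+\mathrm i)\rho)\le0$ for some $\rho$, then $c^2\le\Gamma$.*

*Proof.* Since $w_i^2=2\mathrm i\rho^2-\sigma_i$,
$$\operatorname{Re}w_i+\operatorname{Im}w_i=\Big(2\rho^2+\sqrt{4\rho^4+\sigma_i^2}\Big)^{1/2}.$$
The derivative of this expression is $2m_i$, where $m_i=m(|\sigma_i|z)$, $z=1/(2\rho^2)$, and
$$m(z)=\sqrt{v(1+v)/2}\in(0,1],\qquad v=(1+z^2)^{-1/2}.$$
Thus $\phi_t'/2=m_0+N-1+\sum t_im_i$. If $t_j=1$, this is at least $m_0+m_j>0$, which proves item i.

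For item ii, let $h=1-m$, an increasing function with $h(0)=0$. Then
$$\phi_-'/2=\sum h(|\sigma_i|z)-h(z).$$
If some $|\sigma_i|\ge1$, then $\phi_-'\ge0$ and the claim follows. Otherwise, use the identities
$$z\frac{dv}{dz}=-v(1-v^2),\qquad \frac{dm}{dv}=\frac{1+2v}{4m},\qquad h=\frac{(1-v)(2+v)}{2(1+m)},$$
which give
$$\frac{zh'(z)}{h(z)}=\frac{m(1+m)(1+2v)}{2+v}.$$
The right-hand side increases with $v$, and so decreases with $z$. It follows that $h(\beta z)/h(z)$ is non-decreasing in $z$ for $0\le\beta<1$. Hence $\phi_-'/h(z)$ is non-increasing in $\rho$, and $\phi_-'$ cannot be negative at one point and positive at a later one. This proves item ii.

For item iii, write $w_i=\rho(\gamma_i+\mathrm i/\gamma_i)$, where $\gamma_i>0$ and $\rho^2(\gamma_i^2-\gamma_i^{-2})=-\sigma_i$. Let
$$A_i=\gamma_i+\gamma_i^{-1}-2\ge0,\qquad B_i=1-\gamma_i^{-1},\qquad \mu_i=\gamma_i+2-\gamma_i^{-1},$$
so that $\gamma_i^2-\gamma_i^{-2}=4B_i+\mu_iA_i$. The hypotheses read
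$$\rho\Big(A_0-\sum A_i\Big)=c>0,\qquad B_0-\sum B_i\ge0 .$$
Assumption 1 gives $\gamma_i<\gamma_0$, and hence $\mu_i<\mu_0$, for $i\ge1$. Also $\gamma_0>1$, so $\mu_0\ge A_0$. Therefore
$$\Gamma=\rho^2\Big[4\Big(B_0-\sum B_i\Big)+\mu_0A_0-\sum\mu_iA_i\Big]\ge\rho^2\mu_0\Big(A_0-\sum A_i\Big)\ge c^2 .\qquad ∎$$

Group the sign vectors into *classes* according to their restriction $\tau$ to $\mathcal M$. Each class has $2^P$ members, which share the value of $t\cdot s$, denoted by $\tau\cdot s$. The class containing $-\mathbf 1$ is called *exceptional*. Let $n_\tau(c)$ be the contribution of the class $\tau$ to $n(c)$.

**Lemma 4.** *Let $c>R+\tau\cdot s$.*

i. *If $\tau$ is not exceptional, or if $c\le0$, then $n_\tau(c)\le2^P$.*

ii. *If $\tau$ is exceptional and $c>0$, then $n_\tau(c)\le2^P+1$.*

iii. *If $\tau$ is exceptional, $c\ge0$ and $c^2>\Gamma$, then $n_\tau(c)\le2^P-1$.*

*Proof.* Let $\Pi_c=\prod_t(f_t-c)$, where $t$ ranges over the class. The product is even in each $w_i$, $i\in\mathcal P$. It is therefore a real polynomial in $c$, $\xi$, $w_0$ and the $w_i$, $i\in\mathcal M$. Consequently it extends holomorphically to $\Omega$ and continuously to $\overline\Omega$, with $\Pi_c(\bar\xi)=\overline{\Pi_c(\xi)}$. Let $Z(c)$ be the number of its zeros in $\Omega$, counted with multiplicity.

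*Reduction to $Z(c)$.* A proper pair $(t,\xi_1)$ with $f_t(\xi_1)=c$ and $\xi_1$ interior to $I$ contributes a factor which is $O(|\xi-\xi_1|)$. If $\xi_1$ is the endpoint of $I$, changing the signs of the vanishing roots gives at least two factors, each $O(|\xi-\xi_1|^{1/2})$. Different proper pairs at $\xi_1$ give disjoint sets of factors. Hence $n_\tau(c)\le Z(c)$.

*Reduction to generic $c$.* As $|\xi|\to\infty$, $f_t=(N+\sum t_i)\xi+O(1/|\xi|)$, and
$$f_-=\sum_{j\ge1}\binom{1/2}{j}\Big(1-\sum_i(-\sigma_i)^j\Big)\xi^{1-2j}.\tag{6}$$
The coefficients with $j=2,3,4$ cannot all vanish. If they did, then $\sum\sigma_i^2=1$ and $\sum\sigma_i^2(1+\sigma_i)^2=0$, contrary to Assumption 1. Thus $\Pi_c\not\equiv0$ for every $c$.

Odd powers of $1+\mathrm i$ are not real, so $\operatorname{Im}f_t((1+\mathrm i)\rho)$ is a non-zero real-analytic function of $\rho>0$ for every $t$. The functions $f_t$ therefore take only countably many real values on the upper edge of $\Omega$. By Hurwitz's theorem, $Z$ is lower semicontinuous. It thus suffices to bound $Z(c)$ when $c$ is non-zero and is none of these values. The case $c=0$ is obtained as a limit from below in item i, and from above in item iii.

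*The argument principle.* Fix such a $c$ and a large $T$. Follow the circular arc from $T$ to $Te^{\mathrm i\pi/4}$, and then the edge down to $0$. Let $\varepsilon=1$ if the class is exceptional and $c>0$, and $\varepsilon=0$ otherwise. Choose a continuous argument of each $f_t-c$ along the path, starting at $0$ for $t\neq-\mathbf 1$ and at $\varepsilon\pi$ for $t=-\mathbf 1$. On the arc all these arguments stay below $3\pi/2$. At the end of the path,
$$f_t(0)-c=1+\tau\cdot s-c+\mathrm i\sum_{i\in\mathcal P}t_i\sqrt{\sigma_i},$$
which has negative real part. The final argument is thus $\theta_t+2\pi\omega_t$, with $\theta_t\in(\pi/2,3\pi/2)$ and $\omega_t\in\mathbb Z$. Reversing the signs in $\mathcal P$ conjugates $f_t(0)$, so $\sum_t\theta_t=2^P\pi$. By the argument principle and conjugate symmetry, $\pi Z(c)$ is the total change of argument along the path. Hence
$$Z(c)=2^P-\varepsilon+2\sum_t\omega_t.\tag{7}$$

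*Bounds on $\omega_t$.* On the edge, $\phi_t-c$ has the sign of $\cos(\arg(f_t-c)-\pi/4)$. If $\omega_t\ge1$, then as $\rho$ decreases the argument reaches $3\pi/2$, $7\pi/4$ and $2\pi$, in this order. So $\phi_t-c$ is negative at some $\rho$ and positive at a smaller one. There are three cases.

- If $t\ne-\mathbf 1$, this contradicts item i of Lemma 3. Hence $\omega_t\le0$.
- If $t=-\mathbf 1$ and $c<0$, it contradicts item ii of Lemma 3, because $\phi_--c\to-c>0$ as $\rho\to\infty$. Hence $\omega_t\le0$.
- If $t=-\mathbf 1$ and $c>0$, item iii of Lemma 3 applies where the argument equals $7\pi/4$. Hence $\omega_t\ge1$ requires $c^2\le\Gamma$. Furthermore $\omega_t\le1$, since otherwise the arguments $2\pi$, $7\pi/2$ and $4\pi$ would produce the signs $+,-,+$.

Substituting these bounds into (7) proves all three items. ∎

**Remark 1.** Multiplying over all choices of square roots is a familiar way of bounding a number of solutions by a degree. It is used, for instance, by Coss et al. (2018) for Kuramoto oscillators. Here only the signs in $\mathcal P$ are varied and only the zeros in $\Omega$ are counted, which makes the bound sensitive to the parameters.

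## 4 Number of FNE

The preceding lemmas combine into a comparison between $\nu$ and the number $D$ in (3).

**Theorem 2.** *Consider the game (1) with any $a\in\mathbb R$, and let Assumption 1 hold.*

i. *$\nu\le D+1$.*

ii. *If $a^2>1+\sum\sigma_i$, then $\nu\le D-1$.*

iii. *If $\sigma_i\le0$ for all $i$, then $\nu\ge D-1$. If in addition $a^2+\sum|\sigma_i|>1$, then*
$$\nu=\#\Big\{t\in\{-1,1\}^N:\ \Big|a-\sum t_i\sqrt{-\sigma_i}\Big|>1\Big\}-1.\tag{8}$$

*Proof.* Both $\nu$ and $D$ are even in $a$, so let $a\ge0$. Put $d_\tau(c)=2^P$ if $c>R+\tau\cdot s$, and $d_\tau(c)=0$ otherwise. The symmetry $t\mapsto-t$ gives
$$D=\sum_\tau\big(d_\tau(a)+d_\tau(-a)\big).$$
By Lemmas 2 and 4, $n_\tau(c)\le d_\tau(c)$, unless $\tau$ is exceptional and $c>0$, in which case $n_\tau(c)\le d_\tau(c)+1$. Item i now follows from Lemma 1. The additional unit comes from the exceptional class if $a>0$, and from the zero gains if $a=0$.

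If $a^2>\Gamma$, then $(a+S)^2\ge a^2+\sum s_i^2>R^2$, so $a>R-S$. Item iii of Lemma 4 gives $n_\tau(a)\le d_\tau(a)-1$ for the exceptional class. For $a>0$ this proves item ii. For $a=0$ the saving occurs twice, so $\nu\le D-2+1$.

Finally, let $P=0$, so that each class is a single vector $t$ and $f_t(0^+)=1+t\cdot s$. The intermediate value theorem gives $n_t(c)\ge d_t(c)$, and hence
$$n_t(c)=d_t(c)\qquad\text{if } t\ne-\mathbf 1 \text{ or } c<0.\tag{9}$$
In the remaining case $n_t(c)\ge0\ge d_t(c)-1$. Lemma 1 yields $\nu\ge D-1$, and (8) follows from item ii. ∎

The question posed in the introduction can now be answered. In the next statement, maxima are taken over all weights satisfying Assumption 1.

**Theorem 3.** *Consider the game (1) and let Assumption 1 hold.*

i. *If $a^2\le1+\sum\sigma_i$, then $\nu\le2^{N-1}+1$. For every $N\ge2$, some such game with $a=0$ attains this bound.*

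ii. *If $N\ge4$, then for each $a$ with $0<|a|\le1$,*
$$\max\nu=2^N-\binom{N}{\lfloor N/2\rfloor}-1 .$$

iii. *If $N\ge4$ and $a=0$, then*
$$\max\nu=2^N-2\binom{N-1}{\lfloor (N-1)/2\rfloor}-1 .$$

iv. *If $N=2$ or $N=3$, then the largest value of $\nu$ over all games with $|a|\le1$ is $3$ or $5$, respectively.*

v. *If $N\ge4$, then for each $a$ with $0<|a|<1$, every integer from $0$ to the maximum in item ii equals $\nu$ for some non-positive weights.*

*Proof.* Treat the plant as an additional summand by setting $s_0=|a|$. Then
$$D=\#\big\{(t_0,t)\in\{-1,1\}^{N+1}:\ t_0s_0+t\cdot s>R\big\}.\tag{10}$$

*Item i.* The hypothesis reads $\sum_{i=0}^Ns_i^2\le R^2$. By item ii of Theorem 1 and symmetry, at most a quarter of the $2^{N+1}$ sums in (10) exceed $R$. Hence $\nu\le D+1\le2^{N-1}+1$.

For equality, take $a=0$, $P=0$ and $s=(3/5,3/5,0,\dots,0)$, so that $\Gamma=7/25$. The $2^{N-2}$ functions with $t_1=t_2=-1$ start from $-1/5$. They are all positive for large $\xi$, including $f_-\sim\Gamma/(2\xi)$. Thus $n(0)\ge2^{N-2}$ and $\nu\ge2^{N-1}+1$.

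*Upper bounds in items ii–iv.* Let $|a|\le1$. As is customary in Littlewood–Offord problems (Erdős 1945), identify a sign vector with the set of its positive coordinates. Let $E$ and $E'$ be the sets of two vectors counted in (10). Adding the two inequalities gives
$$2R<2\sum_{i\in E\cap E'}s_i\le2\,|E\cap E'| .$$
Since $R\ge1$, it follows that $|E\cap E'|\ge2$. Item i of Theorem 1 with $m=N+1$ gives $D\le2^N-W_N$. If $a=0$, then $t_0$ is free, and the same argument with $m=N$ gives $D\le2^N-2W_{N-1}$.

If $a^2>\Gamma$, the bounds in items ii and iii follow from $\nu\le D-1$. If $a^2\le\Gamma$, they follow from item i, because for $N\ge4$
$$2^{N-1}+1\le2^N-2W_{N-1}-1\le2^N-W_N-1 .$$
Here $W_N\le2W_{N-1}$ and $W_{N-1}\le 2^{N-2}-1$ have been used. For $N=2,3$, the larger of $2^{N-1}+1$ and $2^N-W_N-1$ is the former. Together with item i, this proves item iv.

*Attainment in item ii.* Let $0<a\le1$ and let $m$ be the largest odd integer not exceeding $N$. Choose $\beta$ with $\max(1-a,2/3)<\beta<1$. Give $m$ players the weight $-\beta^2$, and the remaining player, if any, the weight $0$. Since $m\beta^2>1$, formula (8) applies. The signed sums are odd multiples $j\beta$, and $|a-j\beta|\le1$ holds exactly for $j=1$. This accounts for $2^{N-m}W_m=W_N$ sign vectors, so $\nu=2^N-W_N-1$. The same weights serve for $-a$.

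*Attainment in item iii.* Use the same construction with $\beta=3/4$ and with $m$ the largest even integer not exceeding $N$. Only the sum $0$ lies in $[-1,1]$, and it occurs $2^{N-m}W_m=2W_{N-1}$ times.

*Item v.* Let $0<a<1$ and $P=0$. The choice $s=0$ gives $D=0$ and $\nu=1$, the equilibrium being the zero gains. The choice $s=(1-a,0,\dots,0)$ gives $\nu=0$. Indeed, $f_-$ then takes its values in $(0,a)$, while every other $f_t$ exceeds $a$ by Lemma 2.

For the other values, perturb the vector used for item ii to some $s^*\in(0,1)^N$, preserving $D$ and the inequality $\Gamma<0$. By avoiding finitely many hyperplanes, it can be arranged that the thresholds
$$\frac{1-t_0a}{t\cdot s^*},\qquad t_0=\pm1,\quad t\cdot s^*>0,$$
are distinct. The smallest is $\eta_0=(1-a)/\sum s_i^*$. Let $s=\eta s^*$, with $\eta_0<\eta\le1$. By (10), $D$ starts from $1$ and increases with $\eta$ in unit steps.

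By (9), $\nu=D-1+e(\eta)$, where $e(\eta)$ is the number of solutions of $f_-=a$. Lemma 4 gives $e(\eta)\le2$. The function $f_-$ is below $a$ near $0$ and near $\infty$, and it decreases strictly with $\eta$ at each $\xi$. Hence $e(\eta')\ge1$ implies $e(\eta)=2$ for $\eta_0<\eta<\eta'$, so $e$ is non-increasing. Thus $\nu$ starts at a value at most $2$, never jumps upwards by more than $1$, and ends at the maximum. ∎

**Remark 2.** Since $W_N\sim2^N\sqrt{2/(\pi N)}$, the maximum for a stable plant is asymptotic to $2^N$. This remains true for $a=0$, where the uncontrolled state vanishes after one step. In continuous time, by contrast, the FNE is unique for fixed weights once the plant is sufficiently stable (Engwerda 2016, Theorem 3.1).

The following consequences complement the conditions for uniqueness and non-existence in Theorem 2 of Nortmann et al. (2025).

**Corollary 1.** *Consider the game (1) and let Assumption 1 hold.*

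i. *If $|a|+S<R$, then there is exactly one FNE.*

ii. *Let $N\ge4$ and $\sigma_i\le0$ for all $i$. There is exactly one FNE for all sufficiently small $|a|$ if and only if $\sum\sqrt{-\sigma_i}<1$.*

iii. *Let $N\ge5$. There is no FNE if and only if no $\sigma_i$ is positive, at most one is negative, and $|a|=1-S$.*

iv. *Computing $\nu$ from rational data, with $N$ part of the input, is #P-hard, even if $a=0$ and $-1<\sigma_i<0$ for all $i$.*

*Proof.* Let $a\geq0$ and order the players so that $\sigma_1\ge\dots\ge\sigma_N$. Let $f_+$ denote $f_t$ for $t=(1,-1,\dots,-1)$. An FNE exists if $a=0$. One also exists if $P\ge1$, as observed by Nortmann et al. (2025): the functions $f_-$ and $f_+$ agree at the endpoint of $I$, so together they cover $(0,\infty)$.

*Item i.* Here $D=0$, so $\nu\le1$. In the remaining case $a>0$, $P=0$, existence follows from $f_-(0^+)=1-S>a$.

*Item ii.* Sufficiency follows from item i, so let $S\ge1$. If $\Gamma>0$, then $f_-(0^+)\le0$ and $f_-\sim\Gamma/(2\xi)$ at infinity. Hence $f_-=a$ has two solutions for small $a>0$.

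If $\Gamma\le0$, then $S>\sum s_i^2\ge1$. Moreover,
$$(S-2s_1)^2-\sum s_i^2=2\sum_{2\le i<j}s_is_j-2s_1\sum_{i\ge2}s_i\ge0 ,$$
because $s_1$ is the smallest entry and the first sum on the right contains the $N-1\geq 3$ distinct terms $s_2s_3,s_3s_4,\dots,s_Ns_2$. Hence $S-2s_1\ge1$. For small $a>0$, the vectors $\mathbf 1$, $-\mathbf 1$ and $(1,-1,\dots,-1)$ are all counted in (8), so $\nu\ge2$.

*Item iii.* It suffices to consider $P=0$ and $a>0$. The function $f_+$ takes every value above $c_*=1-S+2s_1$. Since $f_-\to0$, an FNE exists for every $a$ as soon as $f_-$ exceeds $c_*$ somewhere.

If $s_1>0$, take $\xi=4s_1/3$. Then $w_0-\xi>1-\xi$, and $s_i+\xi-w_i\ge s_1+\xi-w_1=2s_1/3$. This gives
$$f_-(\xi)>1-S+(2N-4)s_1/3\ge c_*.$$
If $s_1=0$ and at least two $s_i$ are positive, then $f_-(0^+)=c_*$ and $f_-'(0^+)\ge1$. Otherwise, $f_-=\sqrt{\xi^2+1}-\sqrt{\xi^2+S^2}$ has range $(0,c_*)$, and every other $f_t$ exceeds $c_*$ by Lemma 2. In this case an FNE fails to exist exactly for $a=c_*=1-S$.

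*Item iv.* Given positive integers $\ell_1,\dots,\ell_m$, let $Q$ be the number of $t\in\{-1,1\}^m$ with $t\cdot\ell=0$. Computing $Q$ is the counting version of PARTITION, a standard #P-complete problem (see Simon 1977).

Let $K=2\sum_{i\le m}\ell_i$, $a=0$, $P=0$ and $N=m+3$. Set $s_i=\ell_i/K$ for $i\le m$, and $s_i=1-1/(2K)$ for the last three players. Formula (8) applies. A sign vector whose last three entries agree is always counted. For each of the other six choices of these entries, it is counted exactly when $\sum_{i\le m}t_i\ell_i$ is non-zero and has the sign of their majority. Hence
$$\nu=2\cdot2^m+3(2^m-Q)-1,$$
which determines $Q$. ∎

## 5 Example

Let $N=4$, $a=0$, $b_i=r_i=1$ and $q_i=-5/6$. Ten of the sixteen signed sums lie outside $[-1,1]$, so (8) gives $\nu=9$. By Theorem 3, no four-player game with a stable plant satisfying Assumption 1 has more. The equilibria are the zero gains and the permutations of
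$$(k_1,k_2,k_3,k_4)=\pm\Big(-\frac54,\ \frac23,\ \frac23,\ \frac23\Big),\qquad\lambda=\pm\frac34 .$$
In each of the eight non-zero equilibria, three players together move the pole to $\pm2$, and the fourth restores stability. For $x(0)=1$ the three incur the cost $-8/9$ and the fourth $5/3$, compared with $-5/6$ each under the zero gains.

Next, consider the game with mixed signs in Section 5 of Nortmann et al. (2025), where $a=0.3$ and $\sigma=(0.1,-0.8,-0.9)$. Here $R\approx1.049$ and $\Gamma=-0.6$. The signed sums are approximately $\pm0.054$ and $\pm1.843$, each occurring twice, so $D=4$. Theorem 2 gives $\nu\le3$, which is the number found graphically in that paper.

The first maxima given by Theorem 3 are listed below, next to the count for very unstable plants.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Very unstable plant | 3 | 7 | 15 | 31 | 63 | 127 | 255 |
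| Maximum over stable plants | 3 | 5 | 9 | 21 | 43 | 92 | 185 |
| Maximum for $a=0$ | 3 | 5 | 9 | 19 | 43 | 87 | 185 |

## 6 Conclusion

For scalar discrete-time linear quadratic games with normalised state weights greater than $-1$, the number of stabilising linear FNE exceeds the number of signed sums outside an explicit interval by at most one. If no weight is positive, the two numbers agree to within one. This determines the largest number of equilibria that a stable plant can support, for every $N\geq2$. When some weights are positive, the comparison is only an upper bound, and an exact count for each such game remains open.
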